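# BandCount: Private Heavy-Node Classification across Several Hierarchies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Records are often classified by several hierarchies at once, so that the nodes of interest are tuples of tree nodes. On one tree of height $h$, heavy nodes can be classified under $(\varepsilon,\delta)$-differential privacy (DP) with a margin that is doubly logarithmic in $h$ and independent of the database size. We determine what happens on a product of $d\ge2$ trees of arity $k$. For fixed $d$ and $\delta\le\varepsilon h^{-(d-1)/2}$, the optimal size-independent margin at threshold $\tau$ is

$$\min\Big\{\tau,\ \sqrt{\tau/\varepsilon}\,(h\ln k)^{1/4},\ h^{(d-1)/2}/\varepsilon\Big\},$$

up to factors polylogarithmic in $h/\delta$, once $h$ and $\tau$ exceed a constant. On binary trees, a second hierarchy therefore raises the smallest threshold that admits a small relative margin from polylogarithmic to about $\sqrt h$. Further hierarchies leave this exponent unchanged. Our algorithm, BandCount, is accurate on all nodes with probability one.

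## 1 Introduction

A packet has a source prefix and a destination prefix. A sale has a place, a time and a product category. Analysts of such data look for heavy *combinations* of nodes, one from each hierarchy [1]. For a single tree, the BetweenCut algorithm of Bao, Cormode, Xiao and Yu [2] privately separates Heavy from Light nodes with margin $O_{\varepsilon,\delta}(\log\log h)$, however large the database is. We study the same task on a product of $d$ trees, where each record contributes to $h^d$ counts.

One approach is to *search*. BetweenCut relies on the fact that the nodes containing a record form a chain, so that one near-threshold answer settles all of them. In a product they form a grid, and about $h^{d-1}$ mutually incomparable nodes can be near the threshold. Running BetweenCut on each line of the grid gives a margin of about $h^{(d-1)/2}$.

Another approach is to *learn*. Private multiplicative weights [3] and its relative-error version [4] predict counts from a public model and spend privacy on correcting it. Their exponent of $h$ does not grow with $d$, but their error grows with the database size.

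This raises a question: *what does each additional hierarchy cost?*

We answer it up to logarithmic factors. Consider binary trees, and ask for a margin that is a small constant fraction of $\tau$. The smallest feasible threshold is polylogarithmic for $d=1$, and it is about $\sqrt h/\varepsilon$ for every fixed $d\ge2$. The exponent $(d-1)/2$ is also necessary, but only for thresholds above roughly $h^{d-3/2}/\varepsilon$. The arity is irrelevant for one or two trees and matters from three onward.

For the upper bound, we design a multiplicative-weights rule that bounds the privacy cost of its corrections *for every single record*, although the total number of corrections may be huge. For the lower bound, we construct random databases in which a large antichain of nodes fluctuates around $\tau$ almost independently. In one tree, counts shrink as the tree branches. With two trees, one can refine one coordinate while coarsening the other, and counts stay near $\tau$.

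## 2 Problem Formulation

### 2.1 Heavy Node Classification

**Product structure and input.** Let $T_1,\dots,T_d$ be public complete $k$-ary trees of height $h\ge3$, with $k\ge2$ and depths $0,\dots,h-1$. Other trees of height at most $h$ and arity at most $k$ embed in these, so our upper bounds cover them too.

A record is a tuple of leaves, and $X$ is the set of all $k^{d(h-1)}$ such tuples. A *node* is a tuple $u=(u_1,\dots,u_d)$ of tree nodes, identified with the set of records below it in every coordinate. Its *level* is its vector of depths, and its ancestors are the nodes containing it.

A database $D$ is a multiset of $n$ records, with multiplicities $D(x)$. The count of $S\subseteq X$ is $c(S)=\sum_{x\in S}D(x)$.

**Definition 2.1 (Classification guarantee, after [2]).** Fix $\tau,E\ge0$. A node with $c(u)\ge\tau+E$ must be labeled Heavy, and a node with $c(u)<\tau-E$ must be labeled Light.

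- An algorithm has *deterministic margin* $E$ if, on every database and with probability one, it meets all these requirements and its Heavy set is ancestor-closed.
- It has *weak margin* $E$ if, on every database, each single requirement is met with probability at least $2/3$.

Our upper bounds are for deterministic margins and our lower bounds are for weak margins.

### 2.2 Differential Privacy

Two databases are neighbors if they differ by adding or removing one record. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(D)\in O]\le e^\varepsilon\Pr[\mathcal A(D')\in O]+\delta$ for all neighbors $D,D'$ and events $O$. Throughout, $0<\varepsilon\le1$ and $0<\delta<1/10$. We use two known results.

**Lemma 2.2 (Advanced composition [5]).** For $\delta''>0$, a composition of $W$ algorithms, each $(\varepsilon',\delta')$-DP, is $\big(\varepsilon'\sqrt{2W\ln(1/\delta'')}+W\varepsilon'(e^{\varepsilon'}-1),\ W\delta'+\delta''\big)$-DP.

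**Lemma 2.3 (BetweenCut [2]).** On one tree of height $h$ and any arity, there is an $(\varepsilon,\delta)$-DP classifier with deterministic margin at most $1+\frac L\varepsilon(1+\ln\frac L\delta)$, where $L=\lceil\log_2(h+1)\rceil$.

## 3 Prior Work on Heavy Nodes

**One hierarchy.** Ghazi et al. [6], Lebeda et al. [7] and Bao et al. [2] successively reduced the dependence on $h$ under approximate DP. Lebeda and Wu [8] obtain the optimal pure-DP margin on complete trees. Products of hierarchies were studied without privacy in [1]. We know of no earlier study of their optimal private margin.

**General counting queries.** For a query family $\mathcal F$, the PREM algorithm [4] attains relative error $\zeta$ and, with constant probability, additive error

$$\tilde O\Big(\tfrac1{\zeta\varepsilon}\big(\log n\log\tfrac1\delta\big)^{3/2}\sqrt{\log|X|}\,\log|\mathcal F|\Big).$$

On a product of binary trees, $\log|X|$ and $\log|\mathcal F|$ are both $\Theta(dh)$. PREM thus needs $\tau$ of order $(h\log n)^{3/2}/\varepsilon$ for a constant relative margin.

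**Range counting.** Nodes are axis-parallel boxes. On binary trees they can be counted with error $O_d\big((h+\log^{O(d)}n)/\varepsilon\big)$ [9]. Lower bounds for numerical counts [6, 10] do not automatically apply to classification. On one tree, counting costs $\Omega(\sqrt h)$ [6], while classification is far cheaper.

**Techniques we build on.** Predicting counts and correcting mistakes comes from [3]. Charging only unexpected responses is the target-charging technique of Cohen and Lyu [11]. Per-record accounting appears in [12, 13], and clipping noise to avoid a union bound appears in [2, 6, 7]. Our potential resembles the one in boosting [14], and testing a predictor on level sets resembles multicalibration [15].

The lower bound is a fingerprinting argument [16] in score form [17], applied to a tilted distribution as in [18]. It uses orthogonal functions and Riesz products from discrepancy theory [19, 20], and Faure's nets [21].

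## 4 Our Algorithm

The algorithm works for any list $\mathcal F$ of nonempty subsets of a finite set $X$ in which each point lies in at most $\Delta\ge2$ sets. For a product of trees, $\Delta=h^d$. Set

$$J=\lceil\log_2(4\Delta^2)\rceil,\qquad R=\ln\frac{24\Delta}{\delta},\qquad \Lambda=\ln(5\Delta|X|),$$

$$\kappa=\frac{300R}{\varepsilon}\sqrt{\ln\frac2\delta\,\Big(\Lambda+\ln\frac2\delta\Big)}.$$

### 4.1 Building Blocks

**Count queries.** The database is accessed through two routines, always with $\sigma\ge\kappa$.

- $\mathsf{Count}(B,\sigma)$ returns $c(B)$ plus fresh Laplace noise of scale $\sigma/R$, with the noise clipped to $[-\sigma,\sigma]$.
- $\mathsf{Check}(B,m,\sigma)$ internally draws $t$ as in $\mathsf{Count}(B,\sigma)$. It returns $\bot$ if $|t-m|\le4\sigma$, and returns $t$ otherwise.

A call *involves* $z$ if $z\in B$. It is *paid* if its response is not $\bot$, and its *price* is then $\kappa^2/\sigma^2$.

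**Lemma 4.1 (Per-record charging).** Consider an algorithm that makes a bounded number of adaptive calls. Suppose that for every $z\in X$:

1. whatever the responses, at most $3\Delta$ calls involve $z$;
2. in every execution on every database, the paid calls involving $z$ have total price at most $P$.

If $\kappa\ge\frac R\varepsilon\max\{4\sqrt{P\ln(2/\delta)},\,20\ln(2/\delta)\}$, the algorithm is $(\varepsilon,\delta)$-DP.

This is a variant of target charging with unequal noise levels. It is proved in Appendix B.

**Two weights per point.** Each $x\in X$ has public weights $w_x,v_x>0$, and $v_x/w_x$ predicts $D(x)$. The updates will never increase a capped version of the potential $\sum_x(D(x)w_x+v_x)$. Each paid correction involving $x$ will multiply $w_xv_x$ by a factor greater than one. A bounded potential then limits the corrections at every point.

**Bands.** For a correction to lower the potential and benefit all the points it charges, those points need comparable weights $w_x$. We therefore split each set into bands by weight. One band per power of two could give order $\log|X|$ bands, whose errors would add up.

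We use only $O(\log\Delta)$ bands, placed relative to the set's total $v$-weight. Points above this window are handled together, because halving their $w$-weight releases a lot of potential. Points below it are also handled together, because a small reduction of $v$ pays for doubling their $w$-weight.

### 4.2 The BandCount Algorithm

```
Algorithm 1: BandCount
 1  w_x ← 1 and v_x ← κ for all x ∈ X
 2  for each S in F:
 3     t ← Count(S, κ√Δ); if t ≥ 2κΔ, output t and go to the next set
 4     v_x ← v_x/(1+1/Δ) for x ∈ S; then V ← Σ_{x∈S} v_x
 5     with a_j = 2^(-j) V/κ, split S into B_0 = {w_x > a_0},
          B_j = {a_j < w_x ≤ 2a_j} for 1 ≤ j ≤ J, and B_{J+1} = {w_x ≤ a_J}
 6     e_{J+1} ← Count(B_{J+1}, κ);  w_x ← 2w_x for x ∈ B_{J+1}
 7     for j = 0,…,J:
 8        m ← Σ_{x∈B_j} v_x/w_x;  σ ← √(κ·max{m,κ});  t ← Check(B_j, m, σ)
 9        if t = ⊥:    e_j ← m and go to the next j
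10        if t ≥ m/2:  e_j ← t;              η ← κ/(16σ)
11        else:        e_j ← Count(B_j, κ);  η ← 1/16
12        for x ∈ B_j:
13           s_x ← 1/2 if j = 0, and sign(t−m)·η·a_j/w_x otherwise
14           w_x ← (1−s_x)·w_x;  v_x ← (1+s_x+4s_x²)·v_x
15     output e_0 + … + e_{J+1}
```

The bands are fixed in line 5 and are not recomputed while $S$ is processed. Since $|s_x|\le1/2$, the weights stay positive for arbitrary responses. The following lemma, proved in Appendix A, is the main property of the algorithm.

**Lemma 4.2 (Bounded price at every point).** In every execution on every database, and for every $z\in X$, the paid calls involving $z$ have total price at most $5120\Lambda$.

## 5 Privacy and Utility

### 5.1 Privacy Analysis

Each set containing $z$ causes at most three calls involving $z$. Since $4\sqrt{5120}<300$, Lemmas 4.1 and 4.2 give the following.

**Theorem 5.1 (Privacy).** BandCount is $(\varepsilon,\delta)$-DP.

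### 5.2 Utility Analysis

The next two theorems are proved in Appendix B.

**Theorem 5.2 (Count-sensitive error).** With probability one, the estimate $\tilde c(S)$ output for every $S\in\mathcal F$ satisfies

$$|\tilde c(S)-c(S)|\le\sqrt{\Gamma\,c(S)}+\Gamma,$$

where

$$\Gamma=50(J+2)\kappa=O\Big(\frac1\varepsilon\ln\Delta\,\ln\frac\Delta\delta\,\sqrt{\ln\frac1\delta\,\ln\frac{\Delta|X|}\delta}\Big).$$

**Theorem 5.3 (Classification margin).** For every $d\ge2$ and $\tau\ge0$, there is an $(\varepsilon,\delta)$-DP classifier with deterministic margin

$$\min\Big\{\tau,\ O\Big(d^{5/4}\sqrt{\tfrac\tau\varepsilon}\,(h\ln k)^{1/4}\ln^{3/2}\tfrac h\delta\Big),\ O_d\Big(\tfrac{h^{(d-1)/2}}\varepsilon\ln^{5/2}\tfrac h\delta\Big)\Big\}.$$

### 5.3 Lower Bound

All three terms are necessary. The proof is in Appendix C.

**Theorem 5.4 (Lower bound).** For every $d\ge2$ there are constants $c_d,C_d>0$ with the following property. Let $h,\tau\ge C_d$ and $\delta\le\varepsilon h^{-(d-1)/2}$. Every $(\varepsilon,\delta)$-DP classifier with weak margin $E$ satisfies

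$$E\ge c_d\min\Big\{\tau,\ \sqrt{\tfrac\tau\varepsilon}\,(h\ln k)^{1/4},\ \tfrac1\varepsilon\big(\tfrac h{\ln h}\big)^{(d-1)/2}\Big\}.$$

For $d=2$, it also satisfies $E\ge c_2\min\{\tau,\sqrt h/\varepsilon\}$.

### 5.4 Discussion and Comparison to Prior Work

The table lists margins for a fixed number $d\ge2$ of binary trees. It omits powers of $\log(h/\delta)$ and the lower-order logarithms of [4].

| Method | Margin | Holds with probability one |
|---|---|---|
| Multiplicative weights [3] | $\sqrt{n/\varepsilon}\,h^{3/4}$ | no |
| PREM [4], with the best $\zeta$ | $\sqrt{\tau/\varepsilon}\,(h\log n)^{3/4}$ | no |
| Range counting [9] | $(h+\log^{O(d)}n)/\varepsilon$ | no |
| BetweenCut [2] on each line | $h^{(d-1)/2}/\varepsilon$ | yes |
| **Ours, with matching lower bound** | $\min\{\tau,\sqrt{\tau/\varepsilon}\,h^{1/4},h^{(d-1)/2}/\varepsilon\}$ | yes |

**Height dependence.** Take $\varepsilon=1$ and $\delta=h^{-d}$. One tree has polylogarithmic margin by Lemma 2.3. For $d\ge2$, a margin below $c_d\tau$ at a threshold $\tau\ge C_d$ requires $\tau=\Omega(\sqrt h)$. No extension of BetweenCut can therefore keep a polylogarithmic margin on two trees. Conversely, $\tau=\tilde O(d^{5/2}\sqrt h)$ suffices for any constant relative margin.

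**Arity.** For $d\ge3$, the threshold needed for a small relative margin grows like $\sqrt{h\ln k}/\varepsilon$ until it reaches about $h^{(d-1)/2}/\varepsilon$.

**On input size.** The hard databases can have size exponential in $h$. Theorem 5.4 concerns size-independent guarantees, and it does not exclude smaller margins for small $n$.

## 6 Conclusion

We determined the optimal size-independent margin on a product of any fixed number of hierarchies, up to logarithmic factors. The algorithm applies to any set system, with an error governed by each set's own count.

The constants are large, and the lower bound assumes that $\delta$ is polynomially small in $h$. BandCount also scans the universe, taking $O(n+\Delta|X|\log\Delta)$ arithmetic operations. Whether the same margin is possible in time polynomial in $n$, $h$ and $d$ remains open.

## Appendix A. Proof of Lemma 4.2

Fix an execution and a point $z$, which need not occur in $D$. Let $\bar D$ be $D$ with extra mass $\kappa$ at $z$, and let $\bar c$ denote its counts. Define

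$$\Phi=\sum_{x\in X}\big(\min\{\bar D(x),4\kappa\Delta\}\,w_x+v_x\big).$$

Initially $\Phi\le5\kappa\Delta|X|$.

**Step 1: Processing a set does not increase $\Phi$.** If $S$ reaches line 4, then $\bar c(S)\le2\kappa\Delta+\kappa\sqrt\Delta+\kappa\le4\kappa\Delta$. So the cap in $\Phi$ has no effect on $S$. The bands are disjoint, and we treat them separately.

*Bottom band.* Line 4 lowers $\Phi$ by $V/\Delta$. Line 6 raises it by at most $4\kappa\Delta\,a_J\le V/\Delta$.

*Top band.* Here $m\le V/a_0=\kappa$, so $\sigma=\kappa$. Since $t\ge-\kappa$, a paid response must have $t>m+4\kappa$, and hence $\bar c(B_0)>3\kappa$. Halving $w$ lowers $\Phi$ by at least $\frac32\kappa a_0=\frac32V$. Multiplying $v$ by $\frac52$ raises it by at most $\frac32V$.

*Middle bands.* Suppose the check is paid, and let $\zeta=\operatorname{sign}(t-m)$. We have $s_xw_x=\zeta\eta a_j$ and $|s_x|\le\eta$. The change in $\Phi$ is

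$$\sum_{x\in B_j}\big(-s_x\bar D(x)w_x+(s_x+4s_x^2)v_x\big)\le\eta a_j\big(4\eta m-\zeta(\bar c(B_j)-m)\big).$$

Since $|t-\bar c(B_j)|\le\sigma+\kappa\le2\sigma<|t-m|/2$, we have $\zeta(\bar c(B_j)-m)\ge|t-m|/2$. It remains to check that $4\eta m\le|t-m|/2$. In line 10, $4\eta m=\kappa m/(4\sigma)\le\sigma/4$, while $|t-m|>4\sigma$. In line 11, $4\eta m=m/4$, while $|t-m|>m/2$.

**Step 2: Paid calls increase $w_zv_z$.** Let $G=\ln(w_zv_z/\kappa)$, which starts at zero. By Step 1, $\kappa w_z+v_z\le5\kappa\Delta|X|$ at the end. The AM–GM inequality then gives $G\le2\Lambda-\ln4$.

Line 4 lowers $G$ by at most $\Delta\ln(1+1/\Delta)\le1$ in total. All other updates raise it.

- If $z\in B_{J+1}$, the price is $1$ and $G$ rises by $\ln2$.
- If $z$ is updated in line 14, its band has total price at most $512\eta^2$. Indeed, the price is $256\eta^2$ when line 10 applies and at most $2$ when line 11 applies. Also $\eta/2\le|s_z|\le1/2$, and
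$$(1-s_z)(1+s_z+4s_z^2)=1+3s_z^2-4s_z^3\ge1+s_z^2.$$
So $G$ rises by at least $\ln(1+\eta^2/4)\ge\eta^2/5$.

In both cases the price is at most $2560$ times the rise in $G$. The calls in line 3 have total price at most $\Delta\cdot(1/\Delta)=1$. The total price is therefore at most $1+2560(2\Lambda-\ln4+1)\le5120\Lambda$. ∎

## Appendix B. Privacy and Utility Proofs

**Proof of Lemma 4.1.** Let $D,D'$ differ at $z$, in either direction, and let $Q,Q'$ be the laws of their transcripts. Let $\tilde Q,\tilde Q'$ be the laws obtained by switching off clipping in the calls involving $z$. Using the same noise in both versions shows that each law changes by at most $3\Delta e^{-R}=\delta/8$ in total variation. Put $r=2\ln(2/\delta)/\varepsilon\ge1$.

*One call.* Fix a history and an unclipped call involving $z$. Let $\lambda=R/\sigma$, so that $r\lambda\le1/10$. The likelihood ratio $\rho$ of the response under $D'$ to that under $D$ lies in $[e^{-\lambda},e^\lambda]$. Take expectations under $D$, and let $p$ be the probability that the call is paid.

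Since $\mathbb E(\rho-1)=0$, the single outcome $\bot$ contributes no more to $\mathbb E|\rho-1|$ than the paid outcomes do. Hence $\mathbb E(\rho-1)^2\le2(e^\lambda-1)^2p$. Taylor's theorem gives

$$\mathbb E\rho^{-r}\le1+r(r+1)e^{(r+2)\lambda}(e^\lambda-1)^2p\le1+3r^2\lambda^2p.$$

Multiplying the paid outcomes by $e^{-4r^2\lambda^2}$ subtracts at least $e^{-r\lambda}(1-e^{-4r^2\lambda^2})p\ge3r^2\lambda^2p$. Therefore

$$\mathbb E\big[\rho^{-r}e^{-4r^2\lambda^2\mathbf 1\{\text{paid}\}}\big]\le1.$$

*The transcript.* Calls not involving $z$ have identical conditional laws. Let $I=\ln(d\tilde Q/d\tilde Q')$, and let $K$ be the sum of $\lambda^2$ over paid calls involving $z$. Iterated conditioning gives $\mathbb E_{\tilde Q}\,e^{rI-4r^2K}\le1$.

The event $\mathcal G=\{K\le\varepsilon^2/(16\ln(2/\delta))\}$ has $Q$-probability one, because $K\le PR^2/\kappa^2$ in every real execution. By Markov's inequality,

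$$\tilde Q(\mathcal G\cap\{I>\varepsilon\})\le e^{\ln(2/\delta)-r\varepsilon}=\delta/2.$$

So for every event $O$,

$$Q(O)\le\tilde Q(O\cap\mathcal G)+\tfrac\delta8\le e^\varepsilon\tilde Q'(O)+\tfrac{5\delta}8\le e^\varepsilon Q'(O)+\delta.\qquad∎$$

**Proof of Theorem 5.2.** If $S$ is answered in line 3, then $c(S)\ge\kappa\Delta$, and the error is at most $\kappa\sqrt\Delta\le\sqrt{\kappa c(S)}$.

Otherwise, write $c_j=c(B_j)$. An estimate from line 6 or 11 has error at most $\kappa$. An estimate from line 9 or 10 has error at most $5\sigma$, and in both cases $m\le2c_j+5\sigma$. Thus either $\sigma=\kappa$ or $\sigma^2\le2\kappa c_j+5\kappa\sigma$, which gives $\sigma\le\sqrt{2\kappa c_j}+5\kappa$. By Cauchy–Schwarz over the $J+2$ bands, the total error is at most $\sqrt{50(J+2)\kappa\,c(S)}+25(J+2)\kappa$. ∎

**Proof of Theorem 5.3.** Adding the ancestors of Heavy nodes preserves any margin, so we need not enforce closure. We use the best of three classifiers, chosen from the public parameters.

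*First term.* Labeling every node Heavy has margin $\tau$.

*Second term.* If $\tau\le\Gamma$, the first classifier already has margin at most $\sqrt{\Gamma\tau}$. Otherwise, run BandCount and label $u$ Heavy when $\tilde c(u)\ge\tau$. Put $E=2\sqrt{\Gamma\tau}+3\Gamma\le5\sqrt{\Gamma\tau}$.

If $c(u)<\tau-E$, the error is at most $\sqrt{\Gamma\tau}+\Gamma\le E$. If $c(u)=\tau+y$ with $y\ge E$, the error is at most $\sqrt{\Gamma\tau}+y/2+3\Gamma/2\le y$. Both labels are correct. Finally, $\Delta=h^d$ gives $\Gamma=O\big(d^{5/2}\sqrt{h\ln k}\,\ln^3(h/\delta)/\varepsilon\big)$.

*Third term.* Fix the depths of the first $d-1$ coordinates. The corresponding nodes form disjoint copies of $T_d$. Joined under a new root, they form one tree of height $h+1$, in which each record belongs to one leaf. Apply Lemma 2.3 to each of these $W=h^{d-1}$ trees, with $\varepsilon'=\varepsilon/\sqrt{8W\ln(2/\delta)}$ and $\delta'=\delta/(2W)$. Lemma 2.2 with $\delta''=\delta/2$ gives privacy. ∎

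## Appendix C. Proof of the Lower Bound

Notation in this appendix is local. Constants in $O_d(\cdot)$ depend only on $d$.

### C.1 A Fluctuating Antichain

Let $q$ be prime, and let each of the $d$ coordinates of a record be a string of $s$ digits from $\mathbb F_q$. A node of level $\ell$ fixes the first $\ell_i$ digits of coordinate $i$. Let

$$\mathcal L=\Big\{\ell\in\mathbb Z_{\ge0}^d:\sum_i\ell_i=s\Big\},\qquad W=|\mathcal L|=\binom{s+d-1}{d-1}\le(s+1)^{d-1}.$$

Each level in $\mathcal L$ has $q^s$ nodes. Inner products and norms are taken under the uniform distribution on $X=(\mathbb F_q^s)^d$.

**Proposition C.1.** There is $C=C(d)$ with the following property. Suppose $0<\alpha\le1/2$ and

$$q\ge\max\{C,W^8\},\qquad 24\alpha^2(s+1)^{d-2}\le\ln q,\qquad \alpha^2\tau\ge C,\qquad \delta\le\varepsilon/\sqrt W.$$

If an $(\varepsilon,\delta)$-DP algorithm has weak margin $\alpha\tau/20$ on the nodes with levels in $\mathcal L$, then $\alpha\tau\ge\sqrt W/(C\varepsilon)$.

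We first show, under these hypotheses, that two random points of a node rarely share another node.

**Lemma C.2 (Overlaps).** Let $\ell\in\mathcal L$. Let $x,x'$ be independent and uniform in a common node whose level is coordinatewise at most $\ell$. Let $N(x,x')$ count the levels in $\mathcal L\setminus\{\ell\}$ at which they share a node. Then

$$\mathbb E\,e^{6\alpha^2N}\le1+\omega,\qquad\text{where }\omega=3\cdot4^d\alpha^2/\sqrt q.$$

*Proof.* Let $t_i\ge0$ be the number of digits by which the common prefix in coordinate $i$ extends beyond $\ell_i$, and let $t=\sum_it_i$. Each vector $(t_i)$ has probability at most $q^{-t}$, so $\Pr[t=j]\le(j+1)^{d-1}q^{-j}$.

A shared level is obtained from $\ell+(t_i)$ by subtracting a nonnegative vector of sum $t$. Hence $N=0$ when $t=0$, and otherwise

$$N\le\min\{t+1,s+1\}^{d-1}\le2t(s+1)^{d-2}.$$

Thus $e^{6\alpha^2N}\le q^{t/2}$. Using $e^y-1\le ye^y$ and $j+1\le2^j$,

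$$\mathbb E\,e^{6\alpha^2N}-1\le6\alpha^2\sum_{j\ge1}(j+1)^{2d-2}q^{-j/2}\le6\alpha^2\sum_{j\ge1}\big(4^{d-1}/\sqrt q\big)^j\le\omega,$$

provided $C\ge16^d$. ∎

**Proof of Proposition C.1.**

**Step 1: The random database.** For each node $u$ with level in $\mathcal L$, independently draw $\xi_u\in[-1,1]$ with density $p(\xi)=\cos^2(\pi\xi/2)$. Put $\theta_u=\alpha\xi_u$ and $\phi_u=-p'(\xi_u)/p(\xi_u)=\pi\tan(\pi\xi_u/2)$. Direct integration gives

$$\mathbb E\phi_u=0,\qquad\mathbb E\phi_u^2=\pi^2,\qquad\mathbb E|\phi_u|=2,\qquad\mathbb E\big[|\phi_u|\mathbf 1\{|\xi_u|<0.1\}\big]<0.05.$$

Write $\theta_\ell(x)$ for the value at the level-$\ell$ node containing $x$, and likewise for other quantities indexed by nodes. Set

$$f(x)=\prod_{\ell\in\mathcal L}(1+\theta_\ell(x)),\qquad\mu(x)=\tau q^sf(x)/|X|.$$

Given $\theta$, draw the $D(x)$ as independent Poisson variables with means $\mu(x)$. Note that $\mathbb E f(x)=1$. Let $Y_u=1$ if the algorithm labels $u$ Heavy, and $Y_u=-1$ otherwise.

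**Step 2: Labels correlate with parameters.** Let $u$ have level $\ell$. Given $\theta$, the count $c(u)$ is Poisson with mean $\tau(1+\theta_u)U$, where $U$ is the average of $\prod_{\ell'\ne\ell}(1+\theta_{\ell'})$ over $u$.

The variable $U$ is independent of $\xi_u$ and has mean one. By Lemma C.2, $\mathbb EU^2\le\mathbb E(1+\alpha^2)^N\le1+\omega$. Hence, for large $C$,

$$\operatorname{Var}(c(u)\mid\xi_u)\le2\tau+3\tau^2\omega\le10^{-5}\alpha^2\tau^2.$$

By Chebyshev's inequality, $|c(u)-\tau(1+\theta_u)|<\alpha\tau/20$ with conditional probability at least $0.996$. When $|\xi_u|\ge0.1$, it follows that $Y_u=\operatorname{sign}\xi_u$ with conditional probability at least $0.664$. Therefore

$$\mathbb E[Y_u\phi_u]\ge0.328\cdot1.95-0.05>0.58.\tag{1}$$

**Step 3: A statistic with large expectation.** Fix $\ell$. For each $i$ with $\ell_i>0$, let $A_i$ average a function over digit $\ell_i$ of coordinate $i$. These are commuting orthogonal projections. Define

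$$\Pi_\ell=\prod_{i:\ell_i>0}(I-A_i),\qquad Z_\ell=\Pi_\ell Y_\ell,\qquad F=\sum_{\ell\in\mathcal L}\frac{Z_\ell}{1+\theta_\ell}.$$

The function $Z_\ell$ depends only on the output and is constant on level-$\ell$ nodes. Also $|Z_\ell|\le2^d$ and $|F|\le2^{d+1}W$. Let

$$\Psi=\frac1{\tau q^s}\,\mathbb E\sum_xF(x)\big(D(x)-\mu(x)\big).$$

The derivative in $\theta_u$ of the log-likelihood of $D$ is $\sum_{x\in u}(D(x)-\mu(x))/(1+\theta_u)$. We may differentiate under the expectation, because $Z_u$ is bounded and the finitely many Poisson means stay in a compact positive range. Integration by parts, with $p(\pm1)=0$, gives

$$\Psi=\frac1{\tau q^s}\sum_u\mathbb E\,\partial_{\theta_u}\mathbb E[Z_u\mid\theta]=\frac1{\alpha\tau}\sum_\ell\mathbb E\langle\Pi_\ell Y_\ell,\phi_\ell\rangle.$$

Each value of $A_i\phi_\ell$ averages $q$ independent centered variables. So

$$\mathbb E\|(I-\Pi_\ell)\phi_\ell\|^2\le\sum_i\mathbb E\|A_i\phi_\ell\|^2\le d\pi^2/q.$$

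Together with (1), this gives, for large $C$,

$$\Psi\ge\frac W{\alpha\tau}\big(0.58-\pi\sqrt{d/q}\big)\ge\frac W{2\alpha\tau}.\tag{2}$$

**Step 4: Privacy bounds the statistic.** Fix $\theta$ and $x$. For bounded $G$, the Poisson law satisfies

$$\mathbb E\big[G(D)(D(x)-\mu(x))\big]=\mu(x)\,\mathbb E\big[G(D\uplus\{x\})-G(D)\big].$$

Take $G(D)$ to be the expected value of $F(x)$ on input $D$. Applying DP to the positive and negative parts of $F(x)$ bounds the last expectation by $2\varepsilon\,\mathbb E|F(x)|+2^{d+2}\delta W$. Sum over $x$, average over $\theta$, and apply Cauchy–Schwarz with $\mathbb E\langle f,1\rangle=1$:

$$\Psi\le2\varepsilon\sqrt{\mathbb E\langle f,F^2\rangle}+2^{d+2}\delta W.\tag{3}$$

**Step 5: The second moment is $O_d(W)$.** Expand $F^2$. Each diagonal term contributes at most $4^{d+1}$.

For $\ell\ne\ell'$, the term is $\langle g,Z_\ell Z_{\ell'}\rangle$, where $g$ is the product $f$ with the factors for $\ell$ and $\ell'$ removed. Some $i$ has $\ell_i>\ell'_i$. The function $Z_\ell$ has mean zero in digit $\ell_i$ of coordinate $i$, and $Z_{\ell'}$ does not depend on that digit. So $\langle Z_\ell,Z_{\ell'}\rangle=0$, and we may replace $g$ by $g-1$.

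The labels may be correlated with $g$, so we need a bound valid for all labelings. Split the digits of $x$ as $(o,a,b,r)$: those fixed by both levels, by $\ell$ only, by $\ell'$ only, and by neither. Then $Z_\ell$ depends only on $(o,a)$, and $Z_{\ell'}$ only on $(o,b)$. Average $g-1$ over $r$, apply Cauchy–Schwarz in $a$ and then in $b$, and apply Jensen's inequality in $o$. This gives the standard box-norm bound

$$\big|4^{-d}\langle g-1,Z_\ell Z_{\ell'}\rangle\big|^4\le\mathbb E_{x_{00},\dots,x_{11}}\prod_{i,j\in\{0,1\}}\big(g(x_{ij})-1\big).\tag{4}$$

Here $x_{ij}=(o,a_i,b_j,r_{ij})$, and all the blocks are independent and uniform. The right side no longer involves the labels.

Since $\theta_u$ is symmetric and bounded by $\alpha$, we have $1\le\mathbb E(1+\theta_u)^j\le\exp\big(\alpha^2\binom j2\big)$ for $0\le j\le4$. So for any subset $I$ of the four points,

$$1\le\mathbb E_\theta\prod_{x\in I}g(x)\le\exp\Big(\alpha^2\sum_{\text{six pairs}}N'\Big)\le\frac16\sum_{\text{six pairs}}e^{6\alpha^2N'},$$

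where $N'$ counts the levels other than $\ell,\ell'$ at which the pair shares a node.

Each pair consists of independent uniform points in a common node of level $\ell$, level $\ell'$, or their coordinatewise minimum. By Lemma C.2, the expectation of the last expression is at most $1+\omega$. The right side of (4) expands into eight positive and eight negative terms, so its expectation is at most $8\omega$.

By Jensen's inequality, each off-diagonal term has expected absolute value at most $4^d(8\omega)^{1/4}=O_d(q^{-1/8})$. Since $q\ge W^8$, we obtain $\mathbb E\langle f,F^2\rangle=O_d(W)$.

Now (2), (3) and $\delta\le\varepsilon/\sqrt W$ give $W/(\alpha\tau)=O_d(\varepsilon\sqrt W)$. Enlarging $C$ if necessary completes the proof. ∎

### C.2 Proof of Theorem 5.4

**Lowering the threshold.** Suppose $q\ge d$, and fix distinct $y_1,\dots,y_d\in\mathbb F_q$. For each polynomial of degree less than $s$, form the record whose $i$th coordinate lists its coefficients in increasing powers of $y-y_i$. A node of level $\ell\in\mathcal L$ prescribes the residues modulo $(y-y_i)^{\ell_i}$. By the Chinese remainder theorem, it contains exactly one of these records.

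Adding $j$ copies of this public set to the input turns a classifier at threshold $\tau$ into a classifier for $\mathcal L$ at threshold $\tau-j$. The privacy and the margin are unchanged.

**Choosing the antichain.** Let $L=h\ln k$, $g_0=\lceil8d\log_2h\rceil+1$ and $s_{\max}=\lfloor(h-1)/g_0\rfloor$. Put

$$M=\min\Big\{\tau,\ \sqrt{\tau/\varepsilon}\,L^{1/4},\ s_{\max}^{(d-1)/2}/\varepsilon\Big\},\qquad s=\big\lceil(\varepsilon M)^{2/(d-1)}\big\rceil\le s_{\max}.$$

Let $g=\lfloor(h-1)/s\rfloor\ge g_0$. By Bertrand's postulate, there is a prime $q\in(k^g/2,k^g]$. Encode each $q$-ary digit by $g$ levels of a $k$-ary tree, and fill any remaining levels with a fixed digit. This embeds the instance of Section C.1 in our product.

For large $h$, we have $q\ge h^{8d}\ge\max\{C,d,W^8\}$. Also $\delta\le\varepsilon/\sqrt W$, since $W\le h^{d-1}$. Finally, $(g+1)s\ge h$ gives $\ln q\ge(g-1)\ln k\ge L/(2s)$.

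**Choosing the amplitude.** Let $\tau_0=\max\{M,\varepsilon M^2/\sqrt L\}$, which is at most $\tau$. Lower the threshold to some $\tau'\in[\tau_0,\tau_0+1)$. Put $\alpha=\gamma M/\tau'$, where $\gamma=\gamma(d)\le1/2$ is small. Then

$$\alpha\le\gamma\min\Big\{1,\frac{\sqrt L}{\varepsilon M}\Big\},\qquad s^{d-1}\le2^{d-1}\max\{1,\varepsilon^2M^2\}.$$

So $\alpha^2s^{d-1}\le2^{d-1}\gamma^2L$. For small $\gamma$, this gives $24\alpha^2(s+1)^{d-2}\le L/(2s)\le\ln q$. Moreover,

$$\alpha^2\tau'\ge\tfrac12\gamma^2\min\{M,\sqrt L/\varepsilon\}\ge C$$

once $h$ and $\tau$ exceed a constant depending on $d$.

If $E\le\gamma M/20$, Proposition C.1 therefore applies at threshold $\tau'$. Since $W\ge s^{d-1}/(d-1)!$, it yields

$$\gamma M=\alpha\tau'\ge\frac{\sqrt W}{C\varepsilon}\ge\frac M{C\sqrt{(d-1)!}}.$$

This is false for small $\gamma$. Hence $E>\gamma M/20$, which proves the first claim.

**Two hierarchies without the logarithm.** Restrict to binary subtrees, so that $q=2$ and $s=h-1$. Use only the $W=s-1$ levels $(i,s-i)$ with $1\le i<s$. Let $\chi_i(x)=(-1)^{x_{1,i}+x_{2,s-i}}$.

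Group the nodes of level $(i,s-i)$ in fours, by their ancestor $P$ of level $(i-1,s-i-1)$. Draw one parameter $\xi_P$ per group, and let $Y_P$ be the label of a fixed member on which $\chi_i=1$. On $P$, define

$$\theta_i=\alpha\xi_P\chi_i,\qquad Z_i=Y_P\chi_i.$$

Define $f,\mu,D,F,\Psi$ by the same formulas as before.

Consider a nonempty product of functions $\theta_i$ or $Z_i$ with distinct indices. It has mean zero in digit $i_{\max}$ of $x_1$, and also in digit $s-i_{\min}$ of $x_2$, where $i_{\max}$ and $i_{\min}$ are its extreme indices. Expanding the products shows that $U=1$ exactly in Step 2, and that every off-diagonal term in Step 5 vanishes. Lemma C.2 is therefore not needed.

If $\alpha^2\tau\ge C$ and the weak margin is $\alpha\tau/20$, then (1) holds for $Y_P$ and $\phi_P$. The derivative of the log-likelihood in $\xi_P$ is $\alpha\sum_{x\in P}\chi_i(x)(D(x)-\mu(x))/(1+\theta_i(x))$. There are $2^{s-2}$ groups per level, so integration by parts gives

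$$\Psi=\frac1{\alpha\tau2^s}\sum_P\mathbb E[Y_P\phi_P]\ge\frac W{8\alpha\tau}.$$

Inequality (3) holds with $\mathbb E\langle f,F^2\rangle\le4W$. Hence $\alpha\tau=\Omega(\sqrt W/\varepsilon)$.

Now let $M=\min\{\tau,\sqrt W/\varepsilon\}$, lower the threshold to $\tau'\in[M,M+1)$, and take $\alpha=\gamma M/\tau'$. For a small constant $\gamma$ and large $h$ and $\tau$, a weak margin of $\gamma M/20$ contradicts the last bound. This proves the second claim. ∎
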